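\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}

\title{A short proof of the limit theorem for the kernel hazard rate
estimator under double truncation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifetimes collected through interval sampling are doubly truncated, and a
kernel estimator of their hazard rate has to be reweighted accordingly.
Moreira, de U\~na-\'Alvarez, Santos and Barros (2021) stated that the
estimator with the true weights is strongly consistent and asymptotically
normal, relying on two separate results from density estimation. In this note
both properties are read off from one second-order expansion of an exponential
moment. No result on kernel estimators, concentration inequality or central
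limit theorem is quoted. Consistency is obtained under the original
assumptions. The original normality statement places its smoothness assumption
on the wrong function, and an example shows that it is false as printed. We
prove normality around the mean with no differentiability assumption, give the
necessary and sufficient condition for centering at the true hazard, and
recover the original conclusion when the hazard is smooth.
\end{abstract}

\noindent\textbf{Keywords:} Asymptotic normality, Doubly truncated data,
Hazard rate, Kernel smoothing, Strong consistency

\section{Introduction}

A hospital registry that runs between two calendar dates records a patient
only if the disease appears between those dates. The age at diagnosis is then
confined to a window that depends on the date of birth; in other words, it is
doubly truncated. The acute coronary syndrome cohort analysed by Moreira,
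de U\~na-\'Alvarez, Santos and Barros \cite{MUSB} is of this type. Some ages
may be more likely than others to enter such a sample, and an estimator of the
age-specific risk must compensate for this.

The nonparametric maximum likelihood estimator of a doubly truncated
distribution is due to Efron and Petrosian \cite{EP}; see \cite{UVK} for its
asymptotic theory and \cite{MU10} for a semiparametric alternative. Kernel
density estimators built on them were studied in \cite{MU12}, and smoothing
splines more recently in \cite{BU}. The kernel approach was carried over to
the hazard rate in \cite{MUSB}. Theorem~1 of that paper, its main result,
concerns the smoother in which the estimated weights are replaced by the true
ones.

The proof in \cite{MUSB}, which is the only one we know of, treats the two
halves of the theorem by different means. For consistency, it introduces an
auxiliary estimator with a frozen weight, applies the almost sure convergence
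result of Devroye and Wagner \cite{DW} to the density estimator of the
observed data, and bounds the effect of freezing. For normality, it refers the
reader to the argument of Parzen \cite[Section 2]{Parzen}.

In this note we show that one formula, equation (\ref{key}) below, does all
the probabilistic work. At a real argument it gives strong consistency, and at
an imaginary argument it gives asymptotic normality. The ingredients are
classical. Cancelling a sampling bias by inverse weights is the idea behind
the estimator of Jones \cite{Jones}. The real case is the exponential method
of Bernstein and Chernoff \cite{Chernoff}, and the imaginary case is
Lyapunov's characteristic function argument. Exponential moments of kernel
estimators are also the standard tool for their large deviations
\cite{Louani}; the closest computation we have seen is
\cite[Lemma 1]{MPT}, which covers large and moderate deviations together at
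continuity points of a density. Our contribution is to reduce the present
theorem to a single such expansion, and to correct its normality statement.

Section 2 fixes the notation. Section 3 states the theorem and compares it
with the original. Section 4 shows by example that the correction cannot be
avoided, and Section 5 concludes. The complete proof is in the Appendix.

\section{Notation and estimators}

\subsection{The sampling model}

The lifetime $X^*$ has distribution function $F$, density $f$ and hazard rate
$\lambda=f/(1-F)$, with $\lambda=0$ where $F=1$. It is independent of the
truncation pair $(U^*,V^*)$. The observed lifetimes $X_1,X_2,\dots$ are
independent, each with the law of $X^*$ given $U^*\le X^*\le V^*$. Write
\[
G(t)=P(U^*\le t\le V^*),\qquad \alpha=P(U^*\le X^*\le V^*).
\]
As in \cite{MUSB}, $G$ is positive on the support of $F$. By independence, the
$X_i$ have density $f^*=Gf/\alpha$. Wherever $G>0$ and $F<1$, put
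\begin{equation}\label{weight}
w=\frac{\alpha}{G\,(1-F)},\qquad\text{so that}\qquad w f^*=\lambda .
\end{equation}

\subsection{The hazard rate estimator}

Given a kernel $K$ and deterministic bandwidths $h=h_n>0$, the estimator under
study is
\begin{equation}\label{est}
\overline\lambda_h(x)=\frac1{nh}\sum_{i=1}^n
K\Big(\frac{x-X_i}{h}\Big)\,w(X_i).
\end{equation}
Since $F$ is continuous, this is the estimator (5) of \cite{MUSB}.

The point $x$ is fixed, and it will be a Lebesgue point of $\lambda$:
\[
\int_{-1}^{1}|\lambda(x+\delta u)-\lambda(x)|\,du\to0
\qquad\text{as }\delta\to0 .
\]
We take $G(x)>0$ and $F(x)<1$, which loses nothing. At a Lebesgue point in the
support of $F$ both inequalities are automatic, because $\lambda$ is not
integrable near the upper endpoint of the support. At a Lebesgue point outside
the support, $\lambda(x)=0$, and (\ref{est}) vanishes for large $n$ under the
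conditions below.

\section{Hazard rate estimator: main properties}

We use the following conditions.
\begin{itemize}
\item[(C1)] $K$ is bounded and measurable, vanishes outside some interval
$[-a,a]$, and $\int K=1$. It may take negative values.
\item[(C2)] $h\to0$ and $nh\to\infty$.
\item[(C3)] $G$ is continuous at $x$, and $x$ is a Lebesgue point of
$\lambda$.
\end{itemize}
With $R(K)=\int K^2$, define
\[
m_n=\int K(u)\lambda(x-hu)\,du,\qquad
\sigma^2=\frac{\alpha\,\lambda(x)R(K)}{G(x)(1-F(x))},\qquad
q=\frac{\lambda}{G\,(1-F)} .
\]

\begin{thm}\label{main}
Assume (C1)--(C3).

(i) If $\sum_n\exp(-\eta nh)<\infty$ for every $\eta>0$, then
$\overline\lambda_h(x)\to\lambda(x)$ almost surely.

(ii) $(nh)^{1/2}(\overline\lambda_h(x)-m_n)\to N(0,\sigma^2)$ in distribution.
Moreover,
\begin{equation}\label{clt}
(nh)^{1/2}\big(\overline\lambda_h(x)-\lambda(x)\big)\to N(0,\sigma^2)
\quad\text{in distribution}
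\end{equation}
if and only if $(nh)^{1/2}(m_n-\lambda(x))\to0$.

(iii) In particular, (\ref{clt}) holds if $K$ is even, $h=o(n^{-1/5})$, and
either $\lambda$, or each of $q$ and $G$, has a bounded second derivative near
$x$.
\end{thm}

\noindent\textit{Proof.} See the Appendix.

\medskip

Part (i) is exactly Theorem 1(i) of \cite{MUSB}; note that the summability
condition forces $nh\to\infty$. Theorem 1(ii) of \cite{MUSB} asserts
(\ref{clt}) under the assumptions of (i) together with the following:
\begin{itemize}
\item[(P)] $K$ is even, $h=o(n^{-1/5})$, $\lambda(x)>0$, and $q$ has a bounded
second derivative near $x$.
\end{itemize}
Its proof uses a Taylor expansion to get $m_n=\lambda(x)+O(h^2)$. But $m_n$ is
a local average of $\lambda$, not of $q$, and (P) does not make $\lambda$
smooth when $G$ is merely continuous. Section 4 shows that the assertion
itself can fail.

Theorem \ref{main} contains all that is true in that assertion. Part (ii)
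identifies every case in which (\ref{clt}) holds. Part (iii) gives (\ref{clt})
under the smoothness of $\lambda$ that the original proof uses, and which is
assumed explicitly in Theorem 2 of \cite{MUSB}. It also gives (\ref{clt}) under
(P) itself whenever $G$ is smooth. Neither part needs the summability
condition or $\lambda(x)>0$; if $\lambda(x)=0$, the limit is the point mass at
zero.

\section{An illustration with interval sampling}

Uniformly distributed birth dates can already produce a sampling probability
$G$ with a corner. This is enough to contradict the printed statement.

\begin{prop}\label{counter}
There is an interval sampling model satisfying (C1)--(C3), the summability
condition of Theorem \ref{main}(i), and (P), in which
$(nh)^{1/2}(\overline\lambda_h(x)-\lambda(x))\to-\infty$ in probability.
\end{prop}

\begin{proof}
Let $U^*$ be uniform on $(0,1)$ and $V^*=U^*+1$, so that $G(t)=1-|t-1|$ on
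$[0,2]$. Define
\[
1-F(t)=\Big(2+\int_1^tG(s)\,ds\Big)^{-1},\qquad 3/4\le t\le5/4 .
\]
On this interval $F$ increases from $25/57$ to $39/71$. Extend it linearly on
each side to reach $F(1/2)=0$ and $F(3/2)=1$. Then $G\ge1/2$ on the support of
$F$. Take $x=1$, $K=\frac12$ on $[-1,1]$ and $K=0$ elsewhere, and
$h=n^{-1/4}$.

Near $x$, differentiation gives $f=G(1-F)^2$. Hence $\lambda=G(1-F)$ is
continuous there, $\lambda(1)=1/2$, and $q\equiv1$, so all the listed
assumptions hold. However,
\[
\lambda(1+s)=\frac{1-|s|}{2+s+O(s^2)}
=\frac12-\frac{|s|}2-\frac s4+O(s^2).
\]
It follows that $m_n-\lambda(1)=-h/4+O(h^2)$, and so
$(nh)^{1/2}(m_n-\lambda(1))\sim-n^{1/8}/4$. The claim follows because
$(nh)^{1/2}(\overline\lambda_h(1)-m_n)$ is bounded in probability by
Theorem \ref{main}(ii).
\end{proof}

\section{Conclusions}

The estimator (\ref{est}) is a normalized sum of bounded independent terms,
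each with variance $O(h)$. One expansion of their exponential moment yields
both limit laws. The auxiliary estimator and the results of \cite{DW} and
\cite{Parzen} are not needed, and no separate tail inequality or central limit
theorem takes their place. The weight cancels from the mean, so the smoothness
that controls the bias is that of $\lambda$.

Like the theorem of \cite{MUSB}, Theorem \ref{main} is about the true weight
$w$. The passage to estimated weights is argued heuristically in \cite{MUSB},
and it is not treated here.

\section*{Appendix}

\subsection*{Proof of Theorem \ref{main}}

Besides Markov's inequality, we use the first Borel--Cantelli lemma and
L\'evy's continuity theorem (if characteristic functions converge pointwise to
that of a law, the corresponding laws converge weakly to it); see
\cite{Billingsley}. Throughout, $n$ is large.

\medskip\noindent\textit{The expansion.}
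By (C3), $w$ is finite and bounded near $x$, and continuous at $x$. Let
$Y_i=K((x-X_i)/h)\,w(X_i)$. By (\ref{weight}), for $j=1,2$,
\[
h^{-1}E\,Y_1^j=\int_{-a}^a K(u)^j\,w(x-hu)^{j-1}\,\lambda(x-hu)\,du
\;\longrightarrow\;\lambda(x)\,w(x)^{j-1}\int K^j .
\]
Indeed, $\lambda(x-h\,\cdot)\to\lambda(x)$ in $L^1[-a,a]$ by the definition of
a Lebesgue point, while the other factors are bounded and converge uniformly.
Thus
\[
h^{-1}EY_1=m_n\to\lambda(x),\qquad
v_n:=h^{-1}\operatorname{Var}Y_1=h^{-1}EY_1^2-hm_n^2\to\sigma^2 .
\]

The centered variables $Z_i=Y_i-EY_i$ are bounded by a constant $M>0$ that
does not depend on $n$. Therefore $EZ_1=0$, $EZ_1^2=hv_n$ and
$E|Z_1|^3\le Mhv_n$. Their sum is
$S_n=Z_1+\dots+Z_n=nh(\overline\lambda_h(x)-m_n)$. For complex $y$ with
$|y|\le1$, the power series gives $|e^y-1-y-y^2/2|\le|y|^3/2$. Taking $y=zZ_1$
and using independence, we get, for every complex $z$ with $M|z|\le1$,
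\begin{equation}\label{key}
E\,e^{zS_n}=\big(E\,e^{zZ_1}\big)^n
=\Big(1+\tfrac12\,hv_nz^2(1+\rho)\Big)^n
\qquad\text{for some }\rho=\rho_n(z)\text{ with }|\rho|\le M|z| .
\end{equation}

\medskip\noindent\textit{Part (i): real $z$.}
Given $\varepsilon>0$, fix $t\in(0,1/M]$ so small that $tv_n\le\varepsilon/2$
for all large $n$. By (\ref{key}),
$Ee^{\pm tS_n}\le(1+hv_nt^2)^n\le e^{nht\varepsilon/2}$. Markov's inequality
then gives
\[
P\big(|\overline\lambda_h(x)-m_n|\ge\varepsilon\big)
=P(|S_n|\ge nh\varepsilon)\le2e^{-nht\varepsilon/2}.
\]
This is summable for every $\varepsilon>0$. By the Borel--Cantelli lemma,
$\overline\lambda_h(x)-m_n\to0$ almost surely, and $m_n\to\lambda(x)$.

\medskip\noindent\textit{Part (ii): imaginary $z$.}
Fix a real $t$ and take $z=\mathrm{i}t(nh)^{-1/2}$. Then $hz^2=-t^2/n$, and
$z\to0$, so $\rho\to0$. By (\ref{key}),
\[
E\exp\big(\mathrm{i}t(nh)^{-1/2}S_n\big)
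=\Big(1-\frac{\sigma^2t^2/2+o(1)}{n}\Big)^n\to e^{-\sigma^2t^2/2},
\]
and L\'evy's theorem gives the first claim. Centering at $\lambda(x)$ adds the
constant $b_n=(nh)^{1/2}(m_n-\lambda(x))$, so $b_n\to0$ implies (\ref{clt}).
Conversely, under (\ref{clt}) the sequence $b_n$ is bounded by tightness. Each
of its limit points $b$ satisfies $N(b,\sigma^2)=N(0,\sigma^2)$, that is,
$b=0$.

\medskip\noindent\textit{Part (iii).}
If $\lambda$ has a bounded second derivative near $x$, then, since $\int K=1$
and $\int uK(u)\,du=0$,
\[
m_n-\lambda(x)=\int K(u)\big\{\lambda(x-hu)-\lambda(x)+hu\lambda'(x)\big\}\,du
=O(h^2).
\]
Hence $b_n=O((nh^5)^{1/2})\to0$. If instead $q$ and $G$ have bounded second
derivatives near $x$, then $f=qG(1-F)^2$ is continuous there, so
$F'=qG(1-F)^2$. This equation shows that $F$ has a bounded second derivative
near $x$. So does $\lambda=qG(1-F)$, and the first case applies. \qed

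\end{document}
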